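\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{Adaptive Override Control under Nonovershooting Constraints with Bounded Noise and Disturbances of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adaptive override control of parametric strict-feedback systems under a nonovershooting output constraint. Every state is measured with noise, disturbances act on every equation, and the unknown parameter fluctuates. These perturbations are bounded and measurable, but no bound on them or on the parameter is known, and no excitation is assumed. We construct a locally Lipschitz modular controller under which each closed-loop solution is bounded and the parameter estimate converges. Suppose that the measured output starts strictly inside the safe set and the backstepping gains are selected from the initial measurement. Then the safety violation is at most the amplitude of the output noise plus a freely assigned concave $K_\infty$-function of a measure of the uncertainty. The ultimate tracking error is bounded in terms of the supremum norms of the perturbations and vanishes with them. Without perturbations, we recover the guarantees of Lyu, Krstic, Lu, Hong and Xie, and the convergence becomes exponential, at a rate that depends on the solution. The main tool is an update law that prevents parameter drift without projection, leakage or an error dead zone.
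\end{abstract}

\section{Introduction}

A vehicle stopping behind an obstacle, or a tool approaching a surface that it must not cut, has to reach its target from one side. For strict-feedback systems, Krstic and Bement \cite{KB} met this requirement with a backstepping transformation that turns the closed loop into the chain
\begin{equation}
\dot h_i=-c_ih_i+h_{i+1},\quad i=1,\ldots,n-1,\qquad \dot h_n=-c_nh_n,
\end{equation}
whose states stay nonnegative if they start so. The same chain underlies control barrier functions (CBFs) of high relative degree \cite{NS}. The feedback that produces it can serve as an override controller. It marks the lower edge of the set of safe inputs, and a quadratic program (QP) lifts the nominal input to this edge when necessary \cite{Ames}.

Adaptive CBFs were developed for constraints of relative degree one in \cite{TA,LSH}, and for matched uncertainty at higher relative degree in \cite{CB}. Lyu, Krstic, Lu, Hong and Xie \cite{Lyu} treated unmatched parameters in strict-feedback systems. For each of four identifiers, their main theorems give bounded signals, asymptotic tracking of the constraint boundary, and a violation of at most $C|\tilde\theta(0)|$. Here $\tilde\theta$ is the parameter estimation error and $C$ is tunable. Later work addresses unknown control directions \cite{Lu}, composite adaptation on a known compact parameter set \cite{Kam}, and adaptive backup CBFs \cite{Das}. With exact measurements, the violation can even be removed without a bound on the uncertainty, by letting the gain blow up at the boundary. Funnel control \cite{BIR} and the reciprocal-compensated CBFs of \cite{WXZ} work in this way.

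Sensor noise changes the problem. The theorems of \cite{Lyu} assume an exact model and an exact state, and a singular feedback is undefined once noise carries the measurement across its boundary. CBFs that account for state errors usually rely on a known error bound \cite{Dean,vW,MMA}, although \cite{NAT} dispenses with it for a known model. For strict-feedback systems, designs that tolerate every bounded measurement error are given in \cite{FK,LJH}, but they are not adaptive.

Adaptation brings a difficulty of its own. An arbitrarily small disturbance can drive the estimate to infinity \cite{IS}, and Example~\ref{ex:drift} shows that this happens to a scheme of \cite{Lyu}. Each standard remedy has a price. Projection needs a bound on the parameter \cite{FKK}, a dead zone needs a bound on the perturbation, and leakage can leave a tracking error when no perturbation is present \cite{IS}. The deadzone-adapted design of \cite{KKA} needs neither bound, but it uses the exact state and guarantees regulation only to a neighborhood. The $\mu$-modification \cite{MB} avoids the offset under structural assumptions on the excitation of the regressor.

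This paper extends the main theorems of \cite{Lyu} to noisy measurements of the full state, unmatched disturbances and time-varying parameters. The perturbations need only be bounded and measurable. The regressors remain arbitrary known smooth functions, and the input is unconstrained. Theorem~\ref{thm:main} provides one controller, using no bounds and no excitation, with the following properties.
\begin{itemize}
\item Every solution is bounded and the estimate converges. The ultimate tracking error vanishes with the supremum norms of the perturbations. Without sensor noise, its bound is linear, has an arbitrarily small gain, and does not depend on the unknown parameter.
\item From a strictly safe initial measurement, with gains selected as in \cite{KB,Lyu}, the violation is at most the output noise level plus a freely assigned concave $K_\infty$-function of the uncertainty measure \eqref{eq:S}. Proposition~\ref{prop:limits} shows that both terms are needed. The bound remains valid with the QP in the loop, for as long as the solution exists.
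\item Without perturbations, the conclusions of \cite{Lyu} hold, the linear violation bound can be replaced by any concave $K_\infty$ one, and tracking is exponential along each solution.
\end{itemize}
We know of no earlier adaptive design for this class that combines boundedness under all such perturbations with exact tracking in their absence, without prior bounds or excitation. Two restrictions should be noted. Under perturbations, the bounds on the internal signals and the input are not claimed to be uniform over solutions. Moreover, a perturbation of finite duration may leave a residual error. Proposition~\ref{prop:memory} shows that the corresponding restrictions on the identifier are unavoidable.

The controller--identifier separation, the swapping filters and backstepping on an observer state come from \cite{KKK}. The shaping of the damping terms is gain assignment in the sense of \cite{JTP}. The new element is the update law. It is Kreisselmeier's regressor memory \cite{Kre}, run on a clock that stops whenever the stored data dominate the current regressor. Selective updating is known from set-membership identification with a known noise bound \cite{DH} and from concurrent learning \cite{CJ}. Exponential estimation without persistent excitation is studied in \cite{MT}. Our threshold and determinant argument are borrowed from D-optimal experimental design \cite{KW,Wynn}, which was used to bound the effect of model errors on least squares in \cite{LSW}.

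\medskip\noindent
\textbf{Notation:} A $K_\infty$-function is a continuous, strictly increasing, unbounded function on $\R_{\ge0}$ that vanishes at zero. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $\bar\lambda$ for the largest eigenvalue. For a signal $f$, $\|f\|=\sup_t|f(t)|$. We put $v_{[i]}=(v_1,\ldots,v_i)$, $\br{v}=\sqrt{1+|v|^2}$ and $[s]_+=\max\{s,0\}$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\section{Problem Statement}

The plant and its measurement are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=x_{i+1}+\varphi_i(x_{[i]})^\T\big(\theta+\Delta(t)\big)+d_i(t),\qquad i=1,\ldots,n,\\
x_{n+1}&=u,\qquad y=x_1,\qquad z=x+\nu(t).
\end{aligned}
\end{equation}
The functions $\varphi_i:\R^i\to\R^p$ are known and smooth, and $\theta\in\R^p$ is an unknown constant. The controller has access to $z$ but not to $x$. The noise $\nu$, the disturbance $d$ and the parameter fluctuation $\Delta$ are measurable, and
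\[
\delta:=\|\nu\|+\|d\|+\|\Delta\|
\]
is finite but unknown. The setting of \cite{Lyu} is $\delta=0$.

The constraint concerns the true output:
\begin{equation}
h_1(t):=y(t)-r(t)\ge0.
\end{equation}
As in \cite{Lyu}, the signals $r,\dot r,\ldots,r^{(n)}$ are available and bounded, with $r^{(n)}$ piecewise continuous.

Let $\hat\theta$ be the parameter estimate, $\theta_0=\hat\theta(0)$ and $\tilde\theta=\theta-\hat\theta$. We measure the uncertainty by
\begin{equation}\label{eq:S}
S=\begin{cases}|\tilde\theta(0)|,&\delta=0,\\ 1+|\tilde\theta(0)|+\delta,&\delta>0.\end{cases}
\end{equation}
Fix any concave $K_\infty$-function $\rho$, such as $\varepsilon s$ or $\varepsilon\ln(1+s)$ with a small $\varepsilon>0$. We seek an override controller $u=\bar u$, independent of $\theta$ and $\delta$, with the following properties.
\begin{itemize}
\item[(P1)] If $z_1(0)>r(0)$, then, with gains selected from $z(0)$,
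\[
h_1(t)\ge-\|\nu_1\|-\rho(S)\qquad\text{for all }t\ge0.
\]
\item[(P2)] Every closed-loop solution is bounded, and $\limsup_{t\to\infty}|h_1(t)|$ has a bound that depends only on $(|\theta|,\delta)$, is zero for $\delta=0$, and tends to zero with $\delta$.
\end{itemize}

The next proposition explains the form of (P1). It applies to all controllers
\begin{equation}\label{eq:general}
\dot\xi=f(t,\xi,z),\qquad u=g(t,\xi,z)
\end{equation}
that accept every measurement. By this we mean that $\xi$ ranges over an open set, $z$ ranges over all of $\R^n$, and $f,g$ are measurable in $t$, continuous in $(\xi,z)$ and bounded on compact sets. The data $f$, $g$ and $\xi(0)$ may depend on $z(0)$.

\begin{proposition}\label{prop:limits}
Let $p=1$, $\varphi_1\equiv1$, $\varphi_2=\cdots=\varphi_n\equiv0$ and $r\equiv0$. Fix $z(0)$ and a controller \eqref{eq:general}.
\begin{itemize}
\item[(i)] Suppose that $h_1(t)\to0$ along every solution with $\delta=0$. Then the constant bias $\nu=(\bar\nu,0,\ldots,0)$, with $d=0$ and $\Delta=0$, gives $h_1(t)\to-\bar\nu$.
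\item[(ii)] For $\delta=0$, $\inf_t h_1(t)\to-\infty$ as $\theta\to-\infty$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{remark}
By (i), the coefficient of $\|\nu_1\|$ in (P1) cannot be lowered when $\rho$ is sublinear. By (ii), $\rho$ cannot be replaced by a bounded function. Singular designs such as \cite{BIR,WXZ} escape (ii) because they exclude some measurements. Noise of unknown size can produce any measurement.
\end{remark}

\section{Controller Module Design}\label{sec:controller}

The controller module acts on a state estimate $\hat x$ and never uses $z$ directly. In this section we assume that, on an interval $[0,t_f)$,
\begin{align}
&\dot{\hat x}_i=\hat x_{i+1}+\varphi_i(\hat x_{[i]})^\T\hat\theta+\psi_i,\qquad i=1,\ldots,n,\qquad \hat x_{n+1}=u,\label{eq:model}\\
&|\psi_i|\le m_i(\hat x_{[i]},\hat\theta)\,NB(N),\qquad |\dot{\hat\theta}|\le N.\label{eq:mismatch}
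\end{align}
The functions $m_i\ge1$ are known and smooth, $B\ge1$ is known and nondecreasing, and $N(t)\ge0$ is a signal. Section~\ref{sec:id} constructs estimates with these properties.

Let $\rho_1$ be a concave $K_\infty$-function. Choose a smooth, odd, nondecreasing function $\sigma$ with
\begin{equation}\label{eq:sigma}
\sigma(\rho_1(s))\ge sB(s),\qquad s\ge0.
\end{equation}
Such a function exists. Indeed, $\rho_1^{-1}$ is convex, so $\rho_1^{-1}(\tau)B(\rho_1^{-1}(\tau))/\tau$ is nondecreasing for $\tau>0$. This ratio has a majorant $\sigma_0(\tau^2)$ with $\sigma_0$ smooth, positive and nondecreasing, and we take $\sigma(\tau)=\tau\sigma_0(\tau^2)$.

Set $\alpha_0=0$ and define, for $i=1,\ldots,n$,
\begin{align}
\hat h_i&=\hat x_i-\alpha_{i-1}-r^{(i-1)},\label{eq:hhat}\\
\kappa_i&=m_i+\sum_{j=1}^{i-1}\br{\frac{\partial\alpha_{i-1}}{\partial\hat x_j}}m_j+\br{\frac{\partial\alpha_{i-1}}{\partial\hat\theta}},\label{eq:kappa}\\
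\alpha_i&=-c_i\hat h_i-\kappa_i\sigma(\hat h_i)-\varphi_i^\T\hat\theta
+\sum_{j=1}^{i-1}\left[\frac{\partial\alpha_{i-1}}{\partial\hat x_j}\big(\hat x_{j+1}+\varphi_j^\T\hat\theta\big)+\frac{\partial\alpha_{i-1}}{\partial r^{(j-1)}}r^{(j)}\right].\label{eq:alpha}
\end{align}
Here $c_i\ge1$, and each $\varphi_j$ is evaluated at $\hat x_{[j]}$. By induction, $\alpha_i$ is a smooth function of $(\hat x_{[i]},\hat\theta,r,\ldots,r^{(i-1)})$. The override controller is
\begin{equation}\label{eq:ubar}
\bar u=\alpha_n+r^{(n)}.
\end{equation}
Put $\hat h_{n+1}=u-\bar u$ and $\underline c=\min_ic_i$. Differentiating \eqref{eq:hhat} gives the error system
\begin{equation}\label{eq:error}
\dot{\hat h}_i=-c_i\hat h_i+\hat h_{i+1}-\kappa_i\sigma(\hat h_i)+\Psi_i,\qquad
\Psi_i=\psi_i-\sum_{j=1}^{i-1}\frac{\partial\alpha_{i-1}}{\partial\hat x_j}\psi_j-\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\dot{\hat\theta}.
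\end{equation}
By \eqref{eq:mismatch} and \eqref{eq:kappa},
\begin{equation}\label{eq:Psi}
|\Psi_i|\le\kappa_iNB(N).
\end{equation}

For $i<n$, the value $\hat h_{i+1}(0)$ equals $c_i\hat h_i(0)$ plus terms that do not involve $c_i,\ldots,c_n$. Thus, if $\hat h_1(0)>0$, choosing $c_1,\ldots,c_{n-1}$ large enough in this order makes every $\hat h_i(0)$ positive. In particular,
\begin{equation}\label{eq:init}
\hat h_i(0)\ge0,\qquad i=1,\ldots,n.
\end{equation}
This is the gain selection of \cite{KB,Lyu}.

\begin{lemma}\label{lem:controller}
Let \eqref{eq:model} and \eqref{eq:mismatch} hold. Let $\iota\in\{-1,1\}$, and suppose that a constant $H$ satisfies $H\ge\rho_1(N(t))$ and $H\ge\iota(u(t)-\bar u(t))$ on $[t_0,t_f)$. Then, on this interval,
\begin{equation}\label{eq:lem1}
\iota\hat h_i(t)\le H+\e^{-\underline c(t-t_0)}\sum_{j=i}^n\frac{(t-t_0)^{j-i}}{(j-i)!}\,[\iota\hat h_j(t_0)]_+,\qquad i=1,\ldots,n.
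\end{equation}
\end{lemma}

\begin{proof}
Let $g_i=[\iota\hat h_i-H]_+$, so that $g_{n+1}=0$. Where $g_i>0$, we have $\iota\hat h_i>\rho_1(N)$. Then \eqref{eq:sigma} and \eqref{eq:Psi} give
\[
\iota\kappa_i\sigma(\hat h_i)=\kappa_i\sigma(\iota\hat h_i)\ge\kappa_iNB(N)\ge|\Psi_i|.
\]
Since $c_i\ge\underline c\ge1$ and $H\ge0$, equation \eqref{eq:error} yields
\[
\dot g_i\le-c_i(g_i+H)+(g_{i+1}+H)\le-\underline c\,g_i+g_{i+1}.
\]
Almost everywhere on the set where $g_i=0$, we have $\dot g_i=0$, so $\dot g_i\le-\underline c\,g_i+g_{i+1}$ holds there too. Hence
\[
g_i(t)\le\e^{-\underline c(t-t_0)}g_i(t_0)+\int_{t_0}^t\e^{-\underline c(t-s)}g_{i+1}(s)\,ds.
\]
Induction from $i=n$ down to $i=1$, together with $g_j(t_0)\le[\iota\hat h_j(t_0)]_+$, proves \eqref{eq:lem1}.
\end{proof}

\begin{remark}
The coordinates in \cite{Lyu} are functions of $x$. Evaluating them at $z$ would bring $\dot\nu$, which need not exist, into the error system. The coordinates \eqref{eq:hhat} depend only on absolutely continuous signals, and the noise enters \eqref{eq:error} through $\Psi_i$ without being differentiated.
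\end{remark}

\section{A Plant-observer Scheme for Parameter Identification}\label{sec:id}

We first give an update law for a general linear regression. We then construct filters that generate this regression and a state estimate satisfying \eqref{eq:model} and \eqref{eq:mismatch}.

\subsection{Selective-Memory Identifier}

Suppose that signals $Y(t)\in\R^n$ and $\Omega(t)\in\R^{p\times n}$ are available on $[0,t_f)$ and satisfy
\begin{equation}\label{eq:regression}
Y=\Omega^\T\theta+\zeta,\qquad|\Omega|_F\le1,
\end{equation}
where $\Omega$ is continuous and $\zeta$ is bounded and measurable. The identifier is
\begin{equation}\label{eq:identifier}
\begin{aligned}
w&=\big[\bar\lambda\big(\Omega\Omega^\T-(p+1)Q\big)\big]_+,\\
\dot Q&=w\,(\Omega\Omega^\T-Q),&Q(0)&=0\in\R^{p\times p},\\
\dot q&=w\,(\Omega Y-q),&q(0)&=0\in\R^p,\\
\dot{\hat\theta}&=\gamma\,(q-Q\hat\theta),&\gamma&=\langle q-Q\hat\theta\rangle^{-1}.
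\end{aligned}
\end{equation}
Its right-hand side is locally Lipschitz and contains no matrix inverse. The memory $(Q,q)$ is frozen whenever $\Omega\Omega^\T\le(p+1)Q$. This test involves only the regressor, so it needs no bound on $\zeta$. By the definition of $w$, at all times
\begin{equation}\label{eq:dominate}
\Omega\Omega^\T\le(p+1)Q+wI.
\end{equation}

\begin{lemma}\label{lem:identifier}
Under \eqref{eq:regression}, the solution of \eqref{eq:identifier} exists on $[0,t_f)$ and has the following properties.
\begin{itemize}
\item[(i)] $0\le Q\le I$, $|q|\le|\theta|+\|\zeta\|$ and $|\dot{\hat\theta}|\le1$. If $\zeta=0$, then both $|\tilde\theta|$ and $|\dot{\hat\theta}|$ are at most $|\tilde\theta(0)|$.
\item[(ii)] If $t_f=\infty$, then $\hat\theta$ has a finite limit and $\dot{\hat\theta}\to0$.
\item[(iii)] If $t_f=\infty$ and $\Omega$ is uniformly continuous, then
\[
\limsup_{t\to\infty}|\Omega^\T\tilde\theta|\le\sqrt{p+1}\,\|\zeta\|.
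\]
\item[(iv)] If $t_f=\infty$ and $\zeta=0$, then $\Omega^\T\tilde\theta$ and $\dot{\hat\theta}$ decay exponentially. Moreover, $\tilde\theta$ tends to the orthogonal projection of $\tilde\theta(0)$ onto $E^\perp$, where $E$ is the span of the columns of all $\Omega(t)$, $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mu_t(s)=w(s)\exp(-\int_s^tw)$. Then $\mu_t\ge0$ and $\int_0^t\mu_t\,ds\le1$, and
\begin{equation}\label{eq:average}
Q(t)=\int_0^t\mu_t\,\Omega\Omega^\T ds,\qquad q(t)=Q(t)\theta+\int_0^t\mu_t\,\Omega\zeta\,ds.
\end{equation}
This gives the bounds on $Q$ and $q$, and also $w\le1$. The bound $|\dot{\hat\theta}|\le1$ follows from the definition of $\gamma$. Hence the solution exists on $[0,t_f)$. If $\zeta=0$, then $q=Q\theta$ and $\dot{\tilde\theta}=-\gamma Q\tilde\theta$. So $|\tilde\theta|$ is nonincreasing and $|\dot{\hat\theta}|\le|\tilde\theta|$.

(ii) Applying the Cauchy--Schwarz inequality in \eqref{eq:average}, we obtain
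\begin{equation}\label{eq:CS}
|v^\T(q-Q\theta)|\le\|\zeta\|\sqrt{v^\T Qv},\qquad v\in\R^p.
\end{equation}
In particular, $q(t)$ is orthogonal to $\ker Q(t)$ and so lies in the range of $Q(t)$.

We first identify the eventual range of $Q$. Since $w$ and $\Omega$ are continuous, for $t>0$,
\[
\ker Q(t)=\{v:\ w(s)\Omega(s)^\T v=0\text{ for all }s\in[0,t]\}.
\]
These subspaces decrease with $t$. Hence they equal a fixed subspace $K$ for all $t$ from some time $T>0$ on. Let $v\in K$ and $s\ge0$. If $w(s)>0$, then $\Omega(s)^\T v=0$ by the last display. If $w(s)=0$, then \eqref{eq:dominate} gives $|\Omega(s)^\T v|^2\le(p+1)v^\T Q(s)v=0$. Thus $K\subseteq E^\perp$, and the reverse inclusion follows from \eqref{eq:average}. The range of $Q(t)$ is therefore contained in $E$ for all $t$, and equals $E$ for $t\ge T$. If $E=\{0\}$, then $\Omega$, $Q$, $q$ and $\dot{\hat\theta}$ vanish, and (ii)--(iv) are immediate. Assume that $E\ne\{0\}$.

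Next we show that $w$ is integrable. Let $Q_E$ and $G_E$ be the restrictions of $Q$ and $\Omega\Omega^\T$ to $E$. For $t\ge T$, $Q_E$ is positive definite and
\[
\frac{d}{dt}\ln\det Q_E=w\left(\operatorname{tr}(Q_E^{-1}G_E)-\dim E\right).
\]
If $w>0$, some vector $v$ satisfies $|\Omega^\T v|^2>(p+1)v^\T Qv$. Neither side changes when $v$ is projected onto $E$. So the positive semidefinite matrix $Q_E^{-1/2}G_EQ_E^{-1/2}$ has an eigenvalue, and hence a trace, larger than $p+1$. As $\dim E\le p$,
\begin{equation}\label{eq:logdet}
\frac{d}{dt}\ln\det Q_E\ge w,\qquad t\ge T.
\end{equation}
All eigenvalues of $Q_E$ lie in $(0,1]$. Consequently $\det Q_E\le1$, and each eigenvalue is at least $\det Q_E$. With $\lambda=\det Q_E(T)>0$, inequality \eqref{eq:logdet} gives
\begin{equation}\label{eq:finiteclock}
\int_T^\infty w\,dt\le\ln\frac1\lambda,\qquad Q_E(t)\ge\lambda I\quad\text{for }t\ge T.
\end{equation}

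It follows that $\dot Q$ and $\dot q$ are integrable. Hence $Q\to Q_\infty$ and $q\to q_\infty\in E$, where $Q_\infty$ has range $E$. Let $\theta_\infty$ be the unique point of $\theta_0+E$ with $Q_\infty\theta_\infty=q_\infty$. Since $\dot{\hat\theta}\in E$, the vector $\vartheta=\hat\theta-\theta_\infty$ stays in $E$. With $b=q-Q\theta_\infty$, which tends to zero, we have $\dot\vartheta=\gamma(b-Q\vartheta)$. Therefore
\[
\frac12\frac{d}{dt}|\vartheta|^2\le-\gamma|\vartheta|\big(\lambda|\vartheta|-|b|\big),\qquad t\ge T.
\]
Thus $\vartheta$ is bounded, and so $\gamma_0\le\gamma\le1$ for some $\gamma_0>0$. This gives
\begin{equation}\label{eq:vartheta}
\frac12\frac{d}{dt}|\vartheta|^2\le-\gamma_0\lambda|\vartheta|^2+|\vartheta||b|,\qquad t\ge T.
\end{equation}
Hence $\vartheta\to0$, and $\dot{\hat\theta}=\gamma(b-Q\vartheta)\to0$.

(iii) Take $v=\theta-\theta_\infty$ in \eqref{eq:CS} and let $t\to\infty$. Since $q_\infty-Q_\infty\theta=-Q_\infty v$, we get $v^\T Q_\infty v\le\|\zeta\|^2$. The function $w$ is integrable by \eqref{eq:finiteclock}. It is also uniformly continuous, because $\Omega$ is bounded and uniformly continuous and $\dot Q$ is bounded. Barbalat's lemma gives $w\to0$. By \eqref{eq:dominate},
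\[
|\Omega^\T\tilde\theta|^2\le(p+1)\tilde\theta^\T Q\tilde\theta+w|\tilde\theta|^2\longrightarrow(p+1)v^\T Q_\infty v\le(p+1)\|\zeta\|^2.
\]

(iv) If $\zeta=0$, then $Q_\infty(\theta-\theta_\infty)=0$, so $\theta-\theta_\infty\in E^\perp$. Together with $\theta_\infty-\theta_0\in E$, this identifies the limit of $\tilde\theta$. Moreover, $b=Q(\theta-\theta_\infty)=0$, so $\vartheta$ decays exponentially by \eqref{eq:vartheta}. The same holds for $\Omega^\T\tilde\theta=-\Omega^\T\vartheta$ and $\dot{\hat\theta}=-\gamma Q\vartheta$.
\end{proof}

Lemma~\ref{lem:identifier} gives no uniform bound on $\hat\theta$ when $\zeta\ne0$, and part (iii) involves $\|\zeta\|$ rather than $\limsup|\zeta|$. Neither feature can be removed by choosing another update law.

\begin{proposition}\label{prop:memory}
Let $n=p=1$ in \eqref{eq:regression}, with $\Omega$ Lipschitz. Consider any deterministic causal map from $(\Omega,Y)$ to $\hat\theta$.
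\begin{itemize}
\item[(i)] If $\Omega\tilde\theta\to0$ whenever $\zeta=0$, then $\|\hat\theta\|$ has no bound that depends only on $|\theta|$ and $\|\zeta\|$.
\item[(ii)] If $\Omega\tilde\theta\to0$ whenever $\zeta$ vanishes after a finite time, then $\hat\theta$ is unbounded for some $\Omega$ and some bounded $\zeta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Y\equiv1$. For every $\Omega$, these data are generated by $\theta=0$ and $\zeta\equiv1$.

(i) If $\Omega\equiv1/j$ for a positive integer $j$, the same data are generated by $\theta=j$ and $\zeta=0$. Hence $\hat\theta\to j$, and $j$ is arbitrary.

(ii) If $\Omega=1/j$ from some time on, the data are generated by $\theta=j$ and an eventually zero $\zeta$. Again $\hat\theta\to j$. Starting with $j=1$, hold $\Omega$ at $1/j$ until a time at which $\hat\theta>j-1$. Then lower it linearly to $1/(j+1)$ in unit time, and repeat. By causality, the resulting estimate exceeds every $j-1$.
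\end{proof}

\subsection{$z$-Swapping Observer}

Choose a smooth nondecreasing function $a\ge1$ such that $|\varphi_i(v)|\le a(s)$ and $|\partial\varphi_i(v)/\partial v|\le a(s)$ for all $i$ and all $|v|\le2s$. The segment from $v$ to $v+v'$ lies in the ball of radius $2\max\{|v|,|v'|\}$. Therefore
\begin{equation}\label{eq:a}
|\varphi_i(v)|\le a(|v|),\qquad|\varphi_i(v+v')-\varphi_i(v)|\le a(|v|)\,a(|v'|)\,|v'|.
\end{equation}
Define
\begin{equation}\label{eq:rhos}
\rho_0(s)=\min\Big\{s,\frac{\rho(s)}2\Big\},\qquad\rho_1(s)=\rho_0\Big(\frac{s}{4n}\Big),\qquad F(s)=3s+s\,a(s)(|\theta_0|+s).
\end{equation}
Both $\rho_0$ and $\rho_1$ are concave $K_\infty$-functions. Fix a gain $k\ge\sqrt n$, and choose a smooth nondecreasing function $\beta$ with
\begin{equation}\label{eq:beta}
\beta\ge k,\qquad\rho_0(s)\,\beta(\rho_0(s))\ge F(s),\quad s\ge0.
\end{equation}
This is possible because $F(s)/\rho_0(s)$ is nondecreasing for $s>0$.

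With $z_{n+1}=u$, the filters are, for $i=1,\ldots,n$,
\begin{equation}\label{eq:filters}
\begin{aligned}
\dot\Omega_i&=-\Lambda_i\Omega_i+\varphi_i(z_{[i]}),&\Omega_i(0)&=0\in\R^p,\\
\dot\chi_i&=\Lambda_i(z_i-\chi_i)+z_{i+1},&\chi_i(0)&=z_i(0),
\end{aligned}
\end{equation}
where $\Omega=[\Omega_1\ \cdots\ \Omega_n]$ and
\begin{equation}\label{eq:xhat}
\hat x=\chi+\Omega^\T\hat\theta,\qquad\epsilon=z-\hat x,\qquad
\Lambda_i=a(|z_{[i]}|)\,\big(1+|\hat\theta-\theta_0|\big)\,\beta(|\epsilon_i|).
\end{equation}
The identifier \eqref{eq:identifier} is driven by $\Omega$ and $Y=z-\chi$. For the analysis, put
\begin{equation}\label{eq:D}
D=\delta+a(\|\nu\|)\,\|\nu\|\,\big(|\theta|+\|\Delta\|\big),\qquad N=|\epsilon|+|\dot{\hat\theta}|.
\end{equation}

\begin{lemma}\label{lem:observer}
Let $u$ be any locally bounded measurable input, and let the solution of \eqref{eq:plant}, \eqref{eq:identifier} and \eqref{eq:filters} exist on $[0,t_f)$. Then the following hold on this interval.
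\begin{itemize}
\item[(i)] The signal $\eta=x-\chi-\Omega^\T\theta$ satisfies $|\eta_i|\le\|\nu_i\|+D/k$. The regression \eqref{eq:regression} holds with $\zeta=\eta+\nu$, and $\|\zeta\|\le\sqrt n\,(2\|\nu\|+D/k)$.
\item[(ii)] $|x_i-\hat x_i|\le\|\nu_i\|+\rho_0(S)$ for every $i$, and $N\le4nS$.
\item[(iii)] Relations \eqref{eq:model} and \eqref{eq:mismatch} hold with
\begin{equation}\label{eq:mB}
m_i=a\big(2\langle\hat x_{[i]}\rangle\big)\big(1+|\theta_0|+\langle\hat\theta\rangle\big),\qquad B(s)=1+a(2s)\big(\beta(s)+a(s)\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) A solution of $\dot f=-\Lambda(f-g)$ with $\Lambda\ge0$ is a weighted average of $f(0)$ and past values of $g$. Hence $|f|\le\max\{|f(0)|,\|g\|\}$. Since $|\varphi_i(z_{[i]})|/\Lambda_i\le1/k$, this gives $|\Omega_i|\le1/k$, and so $|\Omega|_F\le1$.

Put $\nu_{n+1}=0$. From \eqref{eq:plant} and \eqref{eq:filters},
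\[
\dot\eta_i=-\Lambda_i(\eta_i+\nu_i)+\pi_i,\qquad\eta_i(0)=-\nu_i(0),
\]
where
\[
\pi_i=d_i-\nu_{i+1}+\varphi_i(z_{[i]})^\T\Delta+\big(\varphi_i(x_{[i]})-\varphi_i(z_{[i]})\big)^\T(\theta+\Delta).
\]
By \eqref{eq:a},
\begin{equation}\label{eq:pi}
|\pi_i|\le a(|z_{[i]}|)\,D.
\end{equation}
Thus $|\pi_i|/\Lambda_i\le D/k$, and the averaging bound gives the estimate on $\eta_i$. Finally, $Y=z-\chi=\Omega^\T\theta+\eta+\nu$.

(ii) We first note that
\begin{equation}\label{eq:Sbounds}
|\tilde\theta|\le S\big(1+|\hat\theta-\theta_0|\big),\qquad|\dot{\hat\theta}|\le S,\qquad\|\nu\|\le S,\qquad D+2S\le F(S).
\end{equation}
If $\delta=0$, then $D=0$ and $\zeta=0$, so \eqref{eq:Sbounds} follows from Lemma~\ref{lem:identifier}(i). If $\delta>0$, it follows from $S=1+|\tilde\theta(0)|+\delta$ and the inequalities
\[
|\tilde\theta|\le|\tilde\theta(0)|+|\hat\theta-\theta_0|,\qquad|\dot{\hat\theta}|\le1,\qquad|\theta|+\|\Delta\|\le|\theta_0|+S.
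\]

Differentiating $\hat x$ gives
\begin{equation}\label{eq:dxhat}
\dot{\hat x}_i=z_{i+1}+\varphi_i(z_{[i]})^\T\hat\theta+\Lambda_i\epsilon_i+\Omega_i^\T\dot{\hat\theta}.
\end{equation}
Hence $\tilde x_i=x_i-\hat x_i$ satisfies $\tilde x_i(0)=-\nu_i(0)$ and
\[
\dot{\tilde x}_i=-\Lambda_i\epsilon_i+\Big(\pi_i+\varphi_i(z_{[i]})^\T\tilde\theta-\Omega_i^\T\dot{\hat\theta}\Big).
\]
By \eqref{eq:a}, \eqref{eq:pi} and \eqref{eq:Sbounds}, the term in parentheses has magnitude at most
\[
a(|z_{[i]}|)\big(1+|\hat\theta-\theta_0|\big)F(S).
\]
Suppose that $|\tilde x_i|>\|\nu_i\|+\rho_0(S)$. Then $\epsilon_i=\tilde x_i+\nu_i$ has the sign of $\tilde x_i$, and $|\epsilon_i|>\rho_0(S)$. By \eqref{eq:beta}, $|\epsilon_i|\beta(|\epsilon_i|)\ge F(S)$, so $\frac{d}{dt}|\tilde x_i|\le0$. Since $|\tilde x_i(0)|\le\|\nu_i\|$, the first claim follows. It gives $|\epsilon_i|\le2\|\nu\|+\rho_0(S)\le3S$. Therefore $N\le(3\sqrt n+1)S\le4nS$.

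(iii) Put $\epsilon_{n+1}=0$. By \eqref{eq:dxhat}, equation \eqref{eq:model} holds with
\[
\psi_i=\epsilon_{i+1}+\Omega_i^\T\dot{\hat\theta}+\Lambda_i\epsilon_i+\big(\varphi_i(z_{[i]})-\varphi_i(\hat x_{[i]})\big)^\T\hat\theta.
\]
Using $|\Omega_i|\le1$ and \eqref{eq:a}, we obtain
\[
|\psi_i|\le N+a(|z_{[i]}|)\big(1+|\theta_0|+|\hat\theta|\big)\big(\beta(N)+a(N)\big)N.
\]
Since $|z_{[i]}|\le2\max\{|\hat x_{[i]}|,N\}$ and $a\ge1$, we have $a(|z_{[i]}|)\le a(2\langle\hat x_{[i]}\rangle)\,a(2N)$. This proves \eqref{eq:mismatch}.
\end{proof}

The design is now complete. Given $\rho$ and $k$, one selects $a$, then $\beta$, then $\sigma$ from \eqref{eq:sigma} with the data \eqref{eq:rhos} and \eqref{eq:mB}, and finally the gains $c_i$. None of these choices involves $\theta$ or the perturbations. The three lemmas combine into the main result.

\begin{theorem}[$z$-Swapping with selective memory]\label{thm:main}
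Let $\rho$ be a concave $K_\infty$-function, $k\ge\sqrt n$ and $c_i\ge1$. Consider the plant \eqref{eq:plant} with the controller $u=\bar u$ of \eqref{eq:ubar}, the identifier \eqref{eq:identifier} and the filters \eqref{eq:filters}, initialized as specified. For every $\theta$, every $x(0)$ and all bounded measurable $\nu$, $d$, $\Delta$, the following hold.
\begin{itemize}
\item[(i)] The solution exists on $[0,\infty)$, all its signals are bounded, $\hat\theta$ converges, and
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}|h_1(t)|\le h_1^\infty:=\|\nu_1\|+3\sqrt{n(p+1)}\,\Big(\|\nu\|+\frac Dk\Big),
\end{equation}
with $D$ given by \eqref{eq:D}.
\item[(ii)] Suppose that \eqref{eq:init} holds, which the choice of $c_1,\ldots,c_{n-1}$ can ensure whenever $z_1(0)>r(0)$. Then, for all $t\ge0$,
\begin{equation}\label{eq:transient}
-h_1^*\le h_1(t)\le h_1^*+\e^{-\underline ct}\sum_{i=1}^n\frac{t^{i-1}}{(i-1)!}\hat h_i(0),\qquad h_1^*:=\|\nu_1\|+\rho(S).
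\end{equation}
\item[(iii)] Let $\delta=0$. For a fixed design, the signals are bounded uniformly over bounded sets of $(x(0),\theta)$. The error $h_1$ tends to zero exponentially, with constants that depend on the solution. The error $\tilde\theta$ tends to the orthogonal projection of $\tilde\theta(0)$ onto $E^\perp$, where
\[
E=\operatorname{span}\{\varphi_i(x_{[i]}(t)):\ 1\le i\le n,\ t\ge0\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The closed-loop vector field is measurable in $t$. It is locally bounded and locally Lipschitz in $(x,\Omega,\chi,Q,q,\hat\theta)$, uniformly in $t$. Hence there is a unique maximal solution, defined on some interval $[0,t_f)$. By Lemma~\ref{lem:observer}, Lemmas~\ref{lem:controller} and~\ref{lem:identifier} apply on this interval, and
\begin{equation}\label{eq:Nbound}
\rho_1(N)\le\rho_1(4nS)=\rho_0(S).
\end{equation}

(i) Lemma~\ref{lem:identifier}(i) and Lemma~\ref{lem:observer} bound $\Omega$, $Q$, $q$ and $x-\hat x$. Lemma~\ref{lem:controller}, with $t_0=0$, $H=\rho_0(S)$ and both signs $\iota$, bounds every $\hat h_i$.

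Consider any interval $[0,t')\subseteq[0,t_f)$ on which $\hat\theta$ is bounded. Equation \eqref{eq:hhat} shows successively that $\hat x_1,\ldots,\hat x_n$ are bounded there. So are $\bar u$, $x$ and $\chi=\hat x-\Omega^\T\hat\theta$. Since $|\dot{\hat\theta}|\le1$, a finite $t_f$ would make the whole solution bounded, contrary to maximality. Thus $t_f=\infty$. By Lemma~\ref{lem:identifier}(ii), $\hat\theta$ converges, and the same argument bounds all signals on $[0,\infty)$.

In particular, $\dot\Omega$ is bounded, so Lemma~\ref{lem:identifier}(iii) applies. With $J=\sqrt{n(p+1)}\,(2\|\nu\|+D/k)$, we obtain
\[
\limsup_{t\to\infty}|\Omega^\T\tilde\theta|\le J,\qquad\|\zeta\|\le J.
\]
Since $\epsilon=\Omega^\T\tilde\theta+\zeta$ and $\dot{\hat\theta}\to0$, it follows that $\limsup N\le2J$. Apply Lemma~\ref{lem:controller} with any $H>\rho_1(2J)$ and a sufficiently large $t_0$. This yields
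\[
\limsup_{t\to\infty}|\hat h_1|\le\rho_1(2J)\le J/2.
\]
Now
\begin{equation}\label{eq:decomp}
h_1=(x_1-\hat x_1)+\hat h_1=\eta_1+\Omega_1^\T\tilde\theta+\hat h_1.
\end{equation}
Hence $\limsup|h_1|\le\|\nu_1\|+D/k+3J/2\le h_1^\infty$.

(ii) Since $\hat x(0)=z(0)$, the condition $z_1(0)>r(0)$ means $\hat h_1(0)>0$. So \eqref{eq:init} can be arranged as in Section~\ref{sec:controller}. By \eqref{eq:Nbound}, we may use Lemma~\ref{lem:controller} with $t_0=0$ and $H=\rho_0(S)$. Under \eqref{eq:init}, the two signs give
\[
-\rho_0(S)\le\hat h_1(t)\le\rho_0(S)+\e^{-\underline ct}\sum_{i=1}^n\frac{t^{i-1}}{(i-1)!}\hat h_i(0).
\]
Lemma~\ref{lem:observer}(ii) gives $|h_1-\hat h_1|\le\|\nu_1\|+\rho_0(S)$. As $2\rho_0\le\rho$, we obtain \eqref{eq:transient}.

(iii) If $\delta=0$, then $\eta=\zeta=0$ and $|\tilde\theta|\le|\tilde\theta(0)|$. All bounds in the first two paragraphs of (i) are then uniform over bounded sets of $(x(0),\theta)$.

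By Lemma~\ref{lem:identifier}(iv), $N=|\Omega^\T\tilde\theta|+|\dot{\hat\theta}|$ decays exponentially. For a given $t$, apply Lemma~\ref{lem:controller} with $t_0=t/2$ and $H=\sup_{s\ge t/2}N(s)$. This choice is admissible because $\rho_1(s)\le s$. Since the $\hat h_j$ are bounded, both terms in \eqref{eq:lem1} decay exponentially in $t$. By \eqref{eq:decomp}, so does $h_1$.

Finally, by \eqref{eq:filters}, $v^\T\Omega_i$ vanishes identically if and only if the continuous function $v^\T\varphi_i(x_{[i]})$ does. Thus $E$ is the subspace in Lemma~\ref{lem:identifier}(iv), which gives the limit of $\tilde\theta$.
\end{proof}

\begin{remark}
For $\delta=0$ and $\rho(s)=Cs$, Theorem~\ref{thm:main} yields the conclusions of \cite[Theorems 1--4]{Lyu}: uniform boundedness, asymptotic tracking, and the two-sided estimate with $h_1^*=C|\tilde\theta(0)|$. Part (iii) adds exponential convergence without excitation. It also shows that $\hat\theta\to\theta$ exactly when $\tilde\theta(0)\in E$.
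\end{remark}

\begin{remark}
Two special cases of the bounds are useful in design.
\begin{itemize}
\item If $\nu=0$, then $h_1^\infty=3\sqrt{n(p+1)}\,(\|d\|+\|\Delta\|)/k$. This bound has no offset and does not depend on $\theta$, $\theta_0$, $x(0)$, $r$ or the regressors.
\item If a bound $\bar\nu\ge\|\nu_1\|$ is known, one can apply part (ii) to the boundary $r+\bar\nu+\varepsilon$, provided that $z_1(0)$ lies above it. The original constraint then holds exactly whenever $\rho(S)\le\varepsilon$. By the choice of $\rho$, this covers any prescribed bounded range of $S$.
\end{itemize}
\end{remark}

\subsection{Application to Safety Filtering under Noisy Measurements}

Let $u_0$ be a locally bounded measurable nominal input, and let $M\in[0,\infty]$. The QP that minimizes $|u-u_0|^2$ subject to $0\le u-\bar u\le M$ has the solution
\begin{equation}\label{eq:QP}
u=\min\big\{\max\{u_0,\bar u\},\ \bar u+M\big\}.
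\end{equation}
For $M=\infty$, this is the filter used in \cite{Lyu}. Lemmas~\ref{lem:identifier} and~\ref{lem:observer} hold for every input, so the identifier needs no modification while the nominal controller is in charge.

\begin{corollary}\label{cor:filter}
In the setting of Theorem~\ref{thm:main}, replace $u=\bar u$ by \eqref{eq:QP}.
\begin{itemize}
\item[(i)] Under \eqref{eq:init}, $h_1(t)\ge-h_1^*$ for as long as the solution exists.
\item[(ii)] Suppose that $u-\bar u$ is bounded, as it is when $M<\infty$. Then the solution exists on $[0,\infty)$, the closed-loop state and $u$ are bounded, $\hat\theta$ converges, and $\liminf_{t\to\infty}h_1(t)\ge-h_1^\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses $u=\bar u$ only to bound $u$ and to apply Lemma~\ref{lem:controller}. For $\iota=-1$, the hypothesis $H\ge\iota(u-\bar u)$ holds for every $H\ge0$, since $u\ge\bar u$. This gives (i). For (ii), the boundedness argument applies with $H=\max\{\rho_0(S),\|u-\bar u\|\}$. The asymptotic argument, with $\iota=-1$ only, then gives the lower bound.
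\end{proof}

\begin{example}\label{ex:drift}
We adapt the classical drift construction \cite{IS} to show that the $x$-passive scheme of \cite{Lyu} violates (P2) for every choice of its gains. Consider
\[
\dot y=u+\theta y+d,\qquad r\equiv0,\qquad\nu=0,\qquad\Delta=0.
\]
For positive constants $c$, $\kappa$, $\sigma_1$ and $\gamma_1$, that scheme reduces to
\[
u=-(c+\kappa y^2)y-\hat\theta y,\qquad
\dot{\hat y}=-(c+\sigma_1y^2)\hat y+(\sigma_1-\kappa)y^3,\qquad
\dot{\hat\theta}=\gamma_1y(y-\hat y),
\]
with $\hat y(0)=y(0)$. Drive these equations with $y(t)=A(1+t)^{-1/2}$, where $0<A\le1$. Variation of constants gives $|\hat y(t)|\le CA(1+t)^{-3/2}$, with $C$ independent of $A$. Hence, uniformly in $t$,
\[
\hat\theta(t)=\hat\theta(0)+\gamma_1A^2\ln(1+t)+O(A^2).
\]
These signals form the closed-loop solution for the disturbance
\[
d=\dot y+(c+\kappa y^2)y+(\hat\theta-\theta)y.
\]
This disturbance tends to zero and satisfies $\|d\|=O(A)$, yet the feedback gain $\hat\theta$ diverges. For the same plant, Theorem~\ref{thm:main} applies with $a(s)=1+2s$. For every bounded $d$, it gives a convergent estimate and $\limsup|y|\le3\sqrt2\,\|d\|/k$.
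\end{example}

\section{Conclusion}

The guarantees of modular adaptive override control extend to strict-feedback systems with bounded sensor noise, disturbances and parameter fluctuations of unknown size. Backstepping on a swapping observer keeps the derivative of the noise out of the barrier chain. The selective memory makes the estimate converge without prior bounds or excitation, and it preserves exact tracking when no perturbation is present. From a strictly safe initial measurement, the violation exceeds the output noise level by at most an assigned function of the uncertainty. The nonlinear gains can be large, and input limits have not been considered. It remains open whether the ultimate bound \eqref{eq:ultimate} can be made independent of $\theta$ in the presence of sensor noise.

\appendix
\section{Proof of Proposition~\ref{prop:limits}}\label{app}

(i) No right-hand side of the plant depends on $x_1$. Under the constant bias, $z$ therefore satisfies the unperturbed plant equations, and $(z,\xi)$ is a solution of the unperturbed closed loop. By hypothesis, $z_1\to0$. Hence $h_1=z_1-\bar\nu\to-\bar\nu$.

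(ii) Fix $H>|x_1(0)|$. The equations for $\Xi=(\xi,x_2,\ldots,x_n)$ do not contain $\theta$. Choose a closed ball around $\Xi(0)$ inside their domain. Suppose that $t\le1$, $|x_1|\le H$ and $\Xi$ lies in this ball. Then $|\dot\Xi|$ and $|x_2|$ are bounded by a constant $V$ independent of $\theta$, where $x_2$ means $u$ if $n=1$.

Thus there is $\tau\in(0,1]$, independent of $\theta$, such that $\Xi$ stays in the ball while $t\le\tau$ and $|x_1|\le H$. If $\theta<-V-2H/\tau$, then $\dot x_1=x_2+\theta<-2H/\tau$ during this time. So $h_1=x_1$ reaches $-H$ before time $\tau$. Since $H$ can be arbitrarily large, the claim follows. \qed

\begin{thebibliography}{99}\small

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62(8), 2017.

\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan. Funnel control of nonlinear systems. arXiv:2007.10123, 2020.

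\bibitem{CJ} G.~Chowdhary and E.~Johnson. A singular value maximizing data recording algorithm for concurrent learning. In \emph{Proc. American Control Conference}, 2011.

\bibitem{CB} M.~H. Cohen and C.~Belta. Modular adaptive safety-critical control. In \emph{Proc. American Control Conference}, 2023.

\bibitem{Das} E.~Da\c{s}, D.~E.~J. van Wijk, T.~G. Molnar, A.~D. Ames, and J.~W. Burdick. Robust adaptive backup control barrier functions. arXiv:2607.20842, 2026.

\bibitem{DH} S.~Dasgupta and Y.-F. Huang. Asymptotically convergent modified recursive least-squares with data-dependent updating and forgetting factor for systems with bounded noise. \emph{IEEE Trans. Inform. Theory}, 33(3), 1987.

\bibitem{Dean} S.~Dean, A.~J. Taylor, R.~K. Cosner, B.~Recht, and A.~D. Ames. Guaranteeing safety of learned perception modules via measurement-robust control barrier functions. In \emph{Proc. Conference on Robot Learning}, 2020.

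\bibitem{FK} R.~A. Freeman and P.~V. Kokotovi\'c. \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.

\bibitem{FKK} R.~A. Freeman, M.~Krsti\'c, and P.~V. Kokotovi\'c. Robustness of adaptive nonlinear control to bounded uncertainties. \emph{Automatica}, 34(10), 1998.

\bibitem{IS} P.~A. Ioannou and J.~Sun. \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{JTP} Z.-P. Jiang, A.~R. Teel, and L.~Praly. Small-gain theorem for ISS systems and applications. \emph{Math. Control Signals Systems}, 7, 1994.

\bibitem{Kam} M.~Kamaldar. Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty. arXiv:2601.17683, 2026.

\bibitem{KKA} I.~Karafyllis, M.~Krstic, and A.~Aslanidis. Deadzone-adapted disturbance suppression control for strict-feedback systems. \emph{Automatica}, 171, 2025.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

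\bibitem{Kre} G.~Kreisselmeier. Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Automat. Control}, 22(1), 1977.

\bibitem{KB} M.~Krstic and M.~Bement. Nonovershooting control of strict-feedback nonlinear systems. \emph{IEEE Trans. Automat. Control}, 51(12):1938--1943, 2006.

\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c. \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{Proc. International Conference on Machine Learning}, 2020.

\bibitem{LJH} T.~Liu, Z.-P. Jiang, and D.~J. Hill. \emph{Nonlinear Control of Dynamic Networks}. CRC Press, 2014.

\bibitem{LSH} B.~T. Lopez, J.-J.~E. Slotine, and J.~P. How. Robust adaptive control barrier functions: An adaptive and data-driven approach to safety. \emph{IEEE Control Syst. Lett.}, 5(3), 2021.

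\bibitem{Lu} K.~Lu, Z.~Lyu, Y.~Mo, Y.~Hong, and H.~Yu. Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction. arXiv:2601.09998, 2026.

\bibitem{Lyu} Z.~Lyu, M.~Krstic, K.~Lu, Y.~Hong, and L.~Xie. Adaptive override control under high-relative-degree nonovershooting constraints. arXiv:2509.18988, 2025.

\bibitem{MT} R.~Marino and P.~Tomei. On exponentially convergent parameter estimation with lack of persistency of excitation. \emph{Systems Control Lett.}, 159, 2022.

\bibitem{MB} E.~Mejia Uzeda and M.~E. Broucke. Robust parameter adaptation and the $\mu$-modification. \emph{Systems Control Lett.}, 171, 2023.

\bibitem{MMA} S.~S. Mousavi, P.~Mestres, and A.~D. Ames. Functional observers for output-feedback safety with high-order control barrier functions. arXiv:2609.14104, 2026.

\bibitem{NAT} R.~Nanayakkara, A.~D. Ames, and P.~Tabuada. Safety under state uncertainty: Robustifying control barrier functions. Preprint, 2025.

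\bibitem{NS} Q.~Nguyen and K.~Sreenath. Exponential control barrier functions for enforcing high relative-degree safety-critical constraints. In \emph{Proc. American Control Conference}, 2016.

\bibitem{TA} A.~J. Taylor and A.~D. Ames. Adaptive safety with control barrier functions. In \emph{Proc. American Control Conference}, 2020.

\bibitem{vW} D.~E.~J. van Wijk, T.~G. Molnar, S.~Coogan, M.~Majji, A.~D. Ames, and J.~W. Burdick. Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error. arXiv:2604.19893, 2026.

\bibitem{WXZ} X.~Wang, W.~Xiao, and H.~Zhang. Disturbance rejection control barrier functions. arXiv:2508.01601, 2025.

\bibitem{Wynn} H.~P. Wynn. The sequential generation of D-optimum experimental designs. \emph{Ann. Math. Statist.}, 41(5), 1970.

\end{thebibliography}

\end{document}
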